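\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\lo}{\underline{\boldsymbol{\mu}}}
\newcommand{\de}{\delta}
\newcommand{\vep}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\bf Optimality of Inverse Sampling\\ among Finite-State Sampling Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact number of memory states that a stopping rule needs if its sample number is to estimate a bounded mean $\mu$ to a prescribed relative precision. Among rules that take $O(1/\mu)$ samples on average, inverse sampling is optimal. For monotone confidence limits, we also find the optimum when $O(\mu^{-d})$ samples are allowed. Both results follow from a sharp inequality for Markov chains: of all absorption times with $k$ phases, an Erlang time is the most likely to fall in an interval of given relative width. The inequality is proved for every $k$ at confidence levels of $99\%$ or more, and for all large $k$ at levels of $50\%$ or more.
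\end{abstract}

\section{Finite-State Sampling}

Many Monte Carlo computations come down to estimating the mean $\mu\in(0,1)$ of a random variable $X\in[0,1]$ to a prescribed relative precision, with no lower bound for $\mu$ known in advance. The usual method is {\it inverse sampling} \cite{Haldane,Dagum}, in which i.i.d.\ samples $X_1,X_2,\dots$ are drawn until their sum reaches a threshold. Chen \cite{Chen} showed that the sample number $\bn$ alone then yields a rigorous confidence interval. The stopping rule thus keeps one running total, and the statistician needs only the time at which it stops.

We ask whether some other rule with the same storage could time its stop more accurately. Following Hellman and Cover \cite{HC}, we measure storage by the number of states. By a {\it $k$-state scheme} we mean the following procedure.

\medskip
{\it A register with $k$ states reads $X_1,X_2,\dots$ in turn. With probabilities that depend only on its present state and the present sample, it either moves to its next state or stops and reports a label $\bl$ from a finite set.}
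\medskip

The initial state may be random. The sample number $\bn$ is recorded outside the register, which cannot consult it. A scheme has {\it order} $d$ if $\mu^d\,\E[\bn]$ is bounded over all distributions of $X$.

A {\it confidence interval of ratio} $\rho>1$ is an interval $[\lo,\rho\lo]$, where $\lo$ is any positive function of $\bn$, $\bl$ and an independent auxiliary random element. It is {\it monotone} if $\lo$ is nonincreasing in $\bn$. Its {\it error probability} is the supremum of $\Pr\{\mu\notin[\lo,\rho\lo]\}$ over all distributions of $X$. Point estimation with relative error $\vep$ corresponds to $\rho=\frac{1+\vep}{1-\vep}$.

Let $G_k$ be a sum of $k$ independent standard exponential variables, with distribution function $F_k$ and density $g_k$. Define
\begin{equation}\label{dk}
\de_k(\rho)=1-\max_{x>0}\,[F_k(\rho x)-F_k(x)].
\end{equation}
The maximum is attained at $\lambda=\lambda_k(\rho)=\frac{k\ln\rho}{\rho-1}$, and $\de_k$ decreases continuously from $1$ to $0$ on $(1,\infty)$.

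Inverse sampling with threshold $k$ becomes a $k$-state scheme of order $1$ when each $X_i$ is rounded to $1$ with probability $X_i$ and to $0$ otherwise. Let $W_n$ be a sum of $n$ auxiliary standard exponential variables. Huber \cite{Huber} observed that $\mu W_{\bn}$ is distributed as $G_k$. Hence the interval
\begin{equation}\label{ci}
\left[\frac{\lambda}{W_{\bn}},\ \frac{\rho\lambda}{W_{\bn}}\right]
\end{equation}
has error probability exactly $\de_k(\rho)$.

\section{Absorption Times}

A competing scheme may branch, reset or run through cycles, so its sample number is the absorption time of an arbitrary Markov chain. Our main result limits the concentration of such a time.

\begin{theorem}\label{t1}
There is an absolute constant $k_0$ with the following property. Put $\beta_k=\frac1{99}$ for $k<k_0$ and $\beta_k=\frac12$ for $k\ge k_0$. Let $T$ be the absorption time of a finite, time-homogeneous, continuous-time Markov chain with at most $k$ non-absorbing states. Let $\ell$ be an absorbing state that is reached with positive probability. Then, for all $a>0$ and $\rho>1$,
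\[
\Pr\{a\le T\le\rho a\mid \text{\rm absorption at }\ell\}\le 1-\min\{\de_k(\rho),\beta_k\}.
\]
\end{theorem}

Appendix A contains the proof. When $\de_k(\rho)\le\beta_k$, equality holds for the chain that passes through $k$ states in succession at the common rate $\lambda/a$, whose absorption time has an Erlang law.

Aldous and Shepp \cite{AS} proved that the Erlang law has the least coefficient of variation among these absorption times, and O'Cinneide \cite{OC} extended this to the convex order. Those results do not bound the probability of an interval, because a rare long delay can make the variance as large as one likes. Norris, Peres and Zhai \cite{NPZ} bounded the probability of a single value of a discrete hitting time, sharply up to a constant factor. Theorem \ref{t1} concerns intervals whose probability is close to one, where no constant factor can be given up. We borrow from \cite{NPZ} the idea of erasing loops from the path.

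\section{Interval Estimation}

We first consider schemes whose expected sample number has the same order as that of inverse sampling.

\begin{theorem}\label{t2}
Let $\rho>1$ and $0<\de<\beta_k$. There exists a $k$-state scheme of order $1$ with a confidence interval of ratio $\rho$ and error probability at most $\de$ if and only if $\de_k(\rho)\le\de$. In that case, inverse sampling with threshold $k$ and the interval \eqref{ci} meet the requirement.
\end{theorem}

This is proved in Appendix B. In particular, for every precision and every $\de\le0.01$, the least number of states is exactly $\min\{k:\de_k(\rho)\le\de\}$.

The closest earlier result is due to Mendo and Hernando \cite{MH}. For $k\ge3$, they showed that no estimator based on inverse binomial sampling guarantees a confidence above $1-\de_k(\rho)$. Their sampling scheme is fixed, whereas Theorem \ref{t2} optimizes over the scheme as well. For finite-memory estimation of a Bernoulli parameter under squared error, Leighton and Rivest \cite{LR} found the optimal number of states up to a constant factor; see also the survey \cite{BOS}.

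The restriction to order $1$ cannot be dropped, since memory can be saved by waiting longer. The next theorem gives the exact rate of exchange.

\begin{theorem}\label{t3}
Let $\rho>1$ and let $d$ be an integer with $1\le d\le k$. Define
\[
\de_{k,d}(\rho)=\min_{1\le j\le d}\de_{\lfloor k/j\rfloor}(\rho^{\,j}),
\]
and suppose that $\de_{k,d}(\rho)\le\beta_{\lfloor k/d\rfloor}$. Then $\de_{k,d}(\rho)$ is the infimum of the error probability over all $k$-state schemes of order $d$ and all monotone confidence intervals of ratio $\rho$. For $d=k$ it equals $\de_1(\rho^k)$, and the infimum is unchanged if every almost surely stopping $k$-state scheme is admitted.
\end{theorem}

The proof, in Appendix C, shows that the infimum is approached by inverse sampling of {\it runs} of $j$ consecutive successes.

To see the size of the saving, fix $d$ and $\de<\frac12$, and let $z$ be the upper $\frac\de2$ quantile of the standard normal law. By Theorem \ref{t3} and Lemma \ref{l4}(iv) below, the least number of states for relative error $\vep$ is
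\[
(1+o(1))\,\frac{z^2}{d\,\vep^2}\qquad\text{as }\vep\to0.
\]
If the sample number is unrestricted and $\de\le0.01$ is fixed, the least number of states has order $1/\vep$.

\section{Conclusion}

The Erlang law is extremal for the probability of an interval, and as a result inverse sampling makes the best possible use of a finite memory. We have not proved this for confidence levels below $\frac12$, or for levels below $\frac{98}{99}$ when $3\le k<k_0$, and we have not computed $k_0$. Theorem \ref{t3} makes no claim about non-monotone intervals.

\appendix

\section{Proof of Theorem \ref{t1}}

A {\it subordinator} is a nondecreasing process that starts at $0$ and has stationary independent increments. Subordinators will always be independent of the gamma times at which they are evaluated. We shall express $T$ through a subordinator, show that an extremal subordinator has small jumps, and then compare its passage times over the two ends of the interval.

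\begin{lemma}\label{l1}
The conditional law of $T$ in Theorem \ref{t1} is a mixture of laws of variables $Z(G_k)$, where $Z$ is a subordinator.
\end{lemma}

\begin{proof}
We first show by induction on $k$ that it is a mixture of laws of sums $\sum_{i=1}^kZ_i(E_i)$, with independent subordinators $Z_i$ and standard exponential variables $E_i$. A start at $\ell$ corresponds to $Z_i\equiv0$, and this covers $k=0$.

Now let the chain start at a non-absorbing state $x$ that leads to $\ell$, and let $q$ be the rate of leaving $x$. After the first jump, regard $x$ as absorbing. Let $R$ and $H$ be the defective laws of the further time to absorption at $x$ and at $\ell$ respectively. The mass $|R|$ is less than $1$. Summing over the number of returns to $x$, and denoting Laplace transforms by hats, we get
\[
\E[e^{-sT};\ \text{absorption at }\ell]=\frac{q\widehat H(s)}{q+s-q\widehat R(s)}=\frac{\widehat H(s)}{1-|R|}\cdot\frac1{1+\Psi(s)},
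\]
where
\[
\Psi(s)=\frac{s+q\int(1-e^{-sy})R(dy)}{q(1-|R|)}.
\]
The function $\Psi$ is the Laplace exponent of a subordinator $Z_k$, and $1/(1+\Psi)$ is the transform of $Z_k(E_k)$. The induction hypothesis applies to $H$, so the claim follows.

Finally, write $E_i=D_iG_k$, where $G_k=\sum E_i$ is independent of $(D_1,\dots,D_k)$. Given the $D_i$, the process $Z(t)=\sum Z_i(D_it)$ is a subordinator.
\end{proof}

\begin{lemma}\label{l2}
For $k\le2$, the probability in Theorem \ref{t1} is at most $1-\de_k(\rho)$ for every $\rho>1$.
\end{lemma}

\begin{proof}
We may ignore a start at $\ell$ and the states that do not lead to $\ell$. If one non-absorbing state remains, $T$ is exponential. If two remain, their rate matrix has real eigenvalues $-\alpha_2\le-\alpha_1<0$, and the conditional density of $T$ has the form
\[
c_1e^{-\alpha_2t}+c_2\int_0^te^{-\alpha_1s-\alpha_2(t-s)}\,ds.
\]
Letting $t\to0$ and $t\to\infty$ shows that $c_1,c_2\ge0$. In each case the $Z_i$ in the preceding proof can be taken linear. Thus $T$ is distributed as $G_k$ times an independent factor, and \eqref{dk} applies.
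\end{proof}

From now on $k\ge3$. Given a subordinator $Z$ and numbers $0<a<b$, we write $\rho=b/a$ and call $(Z,a,b)$ a {\it violation} if
\[
\de_k(\rho)\le\beta_k\qquad\text{and}\qquad\Pr\{a\le Z(G_k)\le b\}>1-\de_k(\rho).
\]
The violation is {\it reduced} if $Z$ is a compound Poisson process whose jumps are at most $b-a$.

\begin{lemma}\label{l3}
If a violation exists, then a reduced violation exists.
\end{lemma}

\begin{proof}
Let $\Pi$ be an independent unit Poisson process. As $M\to\infty$, the variable $\Pi(MZ(G_k))/M$ tends to $Z(G_k)$ in probability. Since $\de_k$ is continuous, we can enlarge the interval slightly at both ends and rescale to get a violation with an integer-valued subordinator. Fix its interval $I=[a,b]$.

Jumps larger than $b$ may be replaced by $r=\lfloor b\rfloor+1$. The process is then described by its jump rates $\nu=(\nu_1,\dots,\nu_r)\in[0,\infty)^r$. The function $\Phi(\nu)=\Pr\{Z(G_k)\in I\}$ is continuous and tends to $0$ as $\sum\nu_x\to\infty$. Let $\nu$ be a maximizer. It gives a violation, so $\Phi(\nu)>\frac12$.

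Put $p(x)=\Pr\{Z(G_{k+1})+x\in I\}$. Differentiating Poisson probabilities gives
\[
\frac{\partial}{\partial\nu_x}\Pr\{Z(t)\in I\}=t\,\big[\Pr\{Z(t)+x\in I\}-\Pr\{Z(t)\in I\}\big].
\]
Also, $\Phi(s\nu)=\int s^{-1}g_k(t/s)\Pr\{Z(t)\in I\}\,dt$. Since $tg_k(t)=kg_{k+1}(t)$, it follows that
\[
\frac{\partial\Phi}{\partial\nu_x}=k\,[p(x)-p(0)],\qquad\frac{d}{ds}\Phi(s\nu)\Big|_{s=1}=k\,[p(0)-\Phi(\nu)].
\]
If $\nu_x>0$, both derivatives vanish, and so $p(x)=p(0)>\frac12$. The intervals $I$ and $I-x$ must then intersect, which means that $x\le b-a$.
\end{proof}

We next record some properties of $\de_k$. Let $N$ be standard normal, and for $y>0$ put
\[
\sigma(y)=\frac{\sinh(y/2)}{y/2},\qquad\Delta(y)=\frac y2\coth\frac y2-1+\ln\sigma(y).
\]

\begin{lemma}\label{l4}
\begin{enumerate}
\item[(i)] $\de_k(e^L)=\int_L^\infty e^{-k\Delta(y)}dy\Big/\int_0^\infty e^{-k\Delta(y)}dy$.
\item[(ii)] $\Delta$ is increasing and convex in $y$, and concave in $y^2$, with $\Delta(0+)=0$. Moreover,
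\[
\frac18-\frac{y^2}{288}\le\frac{d\Delta}{d(y^2)}\le\frac18,\qquad0\le\frac{d\ln\sigma}{d(y^2)}\le\frac1{24}.
\]
\item[(iii)] If $\de_k(e^L)\le\frac1{99}$, then $k\Delta(L)>3.3$.
\item[(iv)] For $z>0$, $\de_k(e^{2z/\sqrt k})\to\Pr\{|N|>z\}$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{dk}, $-\frac d{dy}\de_k(e^y)=\lambda g_k(\lambda)$, where $\lambda=k\xi$ and $\xi=y/(e^y-1)$. This is a constant multiple of $e^{-k(\xi-1-\ln\xi)}=e^{-k\Delta(y)}$, which gives (i).

With $x=y/2$,
\[
\frac{d^2\Delta}{dx^2}=\frac{2(x\coth x-1)}{\sinh^2x}+\frac1{x^2}-\frac1{\sinh^2x}>0.
\]
With $c_m=4\pi^2m^2$, the product formula $\sigma(y)=\prod_{m\ge1}(1+y^2/c_m)$ gives
\[
\frac{d\ln\sigma}{d(y^2)}=\sum_m\frac1{y^2+c_m},\qquad\frac{d\Delta}{d(y^2)}=\sum_m\left[\frac{2c_m}{(y^2+c_m)^2}+\frac1{y^2+c_m}\right].
\]
Both sums are positive, decreasing and convex in $y^2$. As $\sum c_m^{-1}=\frac1{24}$ and $\sum c_m^{-2}=\frac1{1440}$, we obtain (ii).

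By (ii), $\Delta(y)\ge\Delta(L)y^2/L^2$ for $y\le L$, and the reverse inequality holds for $y\ge L$. Hence (i) implies $\de_k(e^L)\ge\Pr\{N^2>2k\Delta(L)\}$. Since $\Pr\{|N|>2.57\}>\frac1{99}$ and $2.57^2>6.6$, this proves (iii). Part (iv) follows from (i) and (ii) by dominated convergence.
\end{proof}

The next two lemmas concern masses placed at random in the unit interval. Fix $\rho>1$ and put
\[
L=\ln\rho,\qquad w=1-\frac1\rho,\qquad h=\min\{w,1-w\}.
\]
Let $x_1,\dots,x_m\in(0,h]$ have sum $1$, and let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. Define
\[
Y(v)=\sum_ix_i1\{U_i\le v\},\qquad V=\inf\{v:Y(v)>w\},\qquad\Lambda=-\ln(1-V).
\]
For $y>0$ and $v=1-e^{-y}$, let
\[
\Omega(y)=(\rho-1)\frac{w-v}v=\frac{2\sinh\frac L2\,\sinh\frac{L-y}2}{\sinh\frac y2},\qquad A(y)=1-\Big(1-\frac yL\Big)_+^4.
\]
When the masses are equal and $mw$ is an integer, $\E\,\Omega(\Lambda)=0$, an analogue of Haldane's unbiasedness identity \cite{Haldane}. Because $\Omega$ is unbounded near $0$, we need bounded substitutes for it.

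\begin{lemma}\label{l5}
The inequality $\E\,\Gamma(\Lambda)\ge0$ holds for each of the following functions:
\begin{enumerate}
\item[(a)] $\Gamma(y)=A(y)\Omega(y)+(\rho-1)hA'(y)$;
\item[(b)] $\Gamma(y)=\Omega(y)$ for $y>y_1$ and $\Gamma(y)=\dfrac{\rho-1}{e^{y_1}-1}$ for $y\le y_1$, where $0<y_1<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P(v)=\Pr\{Y(v)>w\}=\Pr\{V\le v\}$ and $S(v)=\E(Y(v)-w)_+$. These are polynomials with $P(1)=1$ and $S(1)=1-w$. Both are $O(v^2)$ at $0$, because $x_i\le w$.

Write $\xi_i=1\{U_i\le v\}$ and $Y=Y(v)$. Differentiation in each Bernoulli parameter gives
\[
vS'(v)=\E\sum_i\xi_i\big[(Y-w)_+-(Y-x_i-w)_+\big]\le\E[Y;\,Y>w]=S+wP,
\]
that is,
\begin{equation}\label{first}
(S/v)'\le wP/v^2.
\end{equation}
In the same way, the covariances of the $\xi_i$ with $1\{Y>w\}$ are nonnegative and sum to $v(1-v)P'(v)$; this is the Margulis--Russo formula. Hence
\begin{equation}\label{second}
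S+(w-v)P=\operatorname{Cov}(Y,1\{Y>w\})\le hv(1-v)P'.
\end{equation}

For (a), let $\alpha(v)=A(-\ln(1-v))$, which is nonnegative and nondecreasing. By \eqref{first}, \eqref{second} and integration by parts,
\begin{align*}
1-w=\int_0^1\Big(\frac{\alpha S}v\Big)'dv
&\le\int_0^1\left[-\Big(\alpha\,\frac{w-v}v\Big)'P+h(1-v)\alpha'P'\right]dv\\
&=1-w+\E\left[\alpha(V)\frac{w-V}V+h(1-V)\alpha'(V)\right].
\end{align*}
Since $(1-V)\alpha'(V)=A'(\Lambda)$, this is (a).

For (b), integrate \eqref{first} from $v_1=1-e^{-y_1}$ to $1$ and use $S(v_1)\le(1-w)P(v_1)$. The result is
\[
\E\left[\frac w{\max\{V,v_1\}}-1+\frac{1-w}{v_1}1\{V\le v_1\}\right]\ge0,
\]
which becomes (b) on multiplication by $\rho-1$.
\end{proof}

\begin{lemma}\label{l6}
If $k\ge3$ and $\de_k(\rho)\le\frac1{99}$, then $\E\,\de_k(e^\Lambda)\ge\de_k(\rho)$.
\end{lemma}

\begin{proof}
Let $\gamma(y)=e^{k(\Delta(L)-\Delta(y))}$ and $D(y)=\int_y^L\gamma$. By Lemma \ref{l4}(i), $\de_k(e^y)-\de_k(\rho)$ is a positive constant times $D(y)$. It is therefore enough to show that $D\ge\Gamma$ on $(0,\infty)$ for one of the functions in Lemma \ref{l5}.

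We have $\Omega(y)=\int_y^L\omega$ with $\omega(y)=\sinh^2\frac L2\big/\sinh^2\frac y2$. The function $\ln(\gamma/\omega)$ is concave and vanishes at $L$. We claim that, for $0<y_1<L$,
\begin{equation}\label{shape}
D(y_1)>\Omega(y_1)\quad\Longrightarrow\quad D\ge\Omega\ \text{ on }[y_1,\infty).
\end{equation}
Indeed, the hypothesis forces $\gamma>\omega$ somewhere in $(y_1,L)$. By concavity, $\gamma\le\omega$ beyond $L$, and on $[y_1,L]$ the difference $\gamma-\omega$ can change sign only from negative to positive. Thus $D-\Omega$ attains its minimum over $[y_1,L]$ at an endpoint, and it is nondecreasing after $L$. This proves \eqref{shape}.

By Lemma \ref{l4}(iii), $k\Delta(L)>3.3$. We distinguish three cases.

\medskip
{\it Case (i): $L\le1.1$.} We use (a). For $y\le L$, put $t=y/L$ and $u=1-t$. Lemma \ref{l4}(ii) gives
\[
\ln\gamma(y)\ge k\Delta(L)\Big(1-\frac{L^2}{36}\Big)(1-t^2)\ge3.18\,(2u-u^2).
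\]
It follows that $\gamma(y)\ge q(u):=1+4u+17u^2$. For $u\le\frac12$, this is because
\[
\gamma(y)\ge e^{4.77u}\ge1+4.77u+11u^2+18u^3=q(u)+u\,(0.77-6u+18u^2),
\]
and the last quadratic has no real root. For $u\ge\frac12$, it is because $\gamma(y)\ge e^{1.59(1+u)}$, the function $q(u)e^{-1.59u}$ increases on $[0,1]$, and $q(1)=22<e^{3.18}$. Therefore
\begin{equation}\label{Dlow}
D(y)/L\ge u+2u^2+\tfrac{17}3u^3.
\end{equation}
Using Lemma \ref{l4}(ii) again,
\begin{equation}\label{Oup}
\frac{\Omega(y)}L=\frac ut\,\frac{\sigma(L)\sigma(uL)}{\sigma(tL)}\le\frac ut\,e^{uL^2/12}\le\frac ut\,(1+0.11u).
\end{equation}
The quantity $(\rho-1)h/L^2$ equals $\sigma(L)^2$ for $L\le\ln2$ and $(1-e^{-L})/L^2$ for $L\ge\ln2$. It is largest at $\ln2$, where it is less than $1.05$. Hence, for $y\le L$,
\[
\frac{\Gamma(y)}L\le(u+u^2+u^3+u^4)(1+0.11u)+4.2u^3\le u+1.11u^2+6.53u^3\le\frac{D(y)}L.
\]
For small $u>0$, \eqref{Dlow} and \eqref{Oup} give $D>\Omega$. By \eqref{shape}, we also have $D\ge\Omega=\Gamma$ on $[L,\infty)$.

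\medskip
In the other two cases we use (b). The constant in (b) exceeds $\Omega(y_1)$, and $D$ is decreasing. In view of \eqref{shape}, we only have to find $y_1<L$ such that
\begin{equation}\label{goal}
D(y_1)\ge\frac{e^L-1}{e^{y_1}-1}.
\end{equation}

{\it Case (ii): $1.1\le L\le3.2$.} Take $y_1=L/3$. By Lemma \ref{l4}(ii), $\Delta(tL)/\Delta(L)\le t^2/(1-L^2/72)$. So for $t\le1$,
\[
\ln\gamma(tL)\ge3.3\,\big(1-\Delta(tL)/\Delta(L)\big)\ge3.3-3.85t^2,
\]
and
\[
\frac{D(L/3)}L\ge\int_{1/3}^1e^{3.3-3.85t^2}dt=e^{3.3}\sqrt{\frac\pi{3.85}}\;\Pr\Big\{\tfrac{\sqrt{7.7}}3<N<\sqrt{7.7}\Big\}>4.2.
\]
The right side of \eqref{goal}, divided by $L$, is $(1+e^{L/3}+e^{2L/3})/L$. This is convex in $L$, less than $4.12$ at $L=1.1$, and less than $3.87$ at $L=3.2$.

\medskip
{\it Case (iii): $L\ge3.2$.} Take $y_1=1$. We have $\Delta(3.2)\ge\frac{3.2^2}8-\frac{3.2^4}{576}>1.097$, and $\Delta(L)/L$ is increasing. Hence $3\Delta(L)\ge L+0.09$. Since $k\ge3$,
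\[
D(1)\ge e^{3\Delta(L)}\int_1^3e^{-3y^2/8}dy>0.54\,e^{L+0.09}>\frac{e^L}{e-1}.\qedhere
\]
\end{proof}

For a reduced violation, let $\tau_a=\inf\{t:Z(t)\ge a\}$ and $\tau_b=\inf\{t:Z(t)>b\}$. The bound on the jumps ensures that $\tau_a<\tau_b$, and
\begin{equation}\label{cover}
\Pr\{a\le Z(G_k)\le b\}=\E[F_k(\tau_b)-F_k(\tau_a)].
\end{equation}

\begin{lemma}\label{l7}
There is no reduced violation with $\de_k(\rho)\le\frac1{99}$.
\end{lemma}

\begin{proof}
The event that exactly $m$ jumps precede $\tau_b$ depends only on the jump sizes, and it is invariant under permutations of the first $m$ of them. Condition on $m$ and on the unordered collection of these $m$ sizes. After time is divided by $\tau_b$ and size by $b$, the jumps become masses at independent uniform points of $(0,1)$. Each mass is at most $w$, and their total is at most $1$. The ratio $\tau_a/\tau_b$ is the first point at which the accumulated mass reaches $1-w$.

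Lowering every mass larger than $1-w$ to $1-w$ does not move this point. Next add masses of size at most $h$, at further independent uniform points, until the total is $1$. This can only move the point to the left. On reflecting the unit interval, we see that the resulting point is $1-V$ in the setting of Lemma \ref{l6}. Thus $\tau_b/\tau_a\le e^\Lambda$. By \eqref{dk} and Lemma \ref{l6}, the probability \eqref{cover} is at most
\[
1-\E\,\de_k(\tau_b/\tau_a)\le1-\E\,\de_k(e^\Lambda)\le1-\de_k(\rho).\qedhere
\]
\end{proof}

\begin{lemma}\label{l8}
For all sufficiently large $k$, there is no reduced violation with $\frac1{99}\le\de_k(\rho)\le\frac12$.
\end{lemma}

\begin{proof}
Suppose that there is one. In this proof $c$ and $C$ denote positive absolute constants, and $k$ is large. By Lemma \ref{l4}(iv),
\[
c/\sqrt k\le\rho-1\le C/\sqrt k,\qquad\text{and hence}\qquad|\lambda-k|\le C\sqrt k.
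\]
Rescale so that $\E Z(1)=1$. Let $B=b-a$ and $\vt=\operatorname{Var}Z(1)$, so that $0<\vt\le B$. The probability \eqref{cover} exceeds $\frac12$, so Markov's inequality gives $a<2k$, and therefore $B\le C\sqrt k$. Since the jumps are at most $B$, the Berry--Esseen theorem gives $\Pr\{a\le Z(t)\le b\}\le CB/\sqrt{\vt t}$. Averaging over $t=G_k$ shows that $\vt\le C$.

We shall show that the randomness of $Z$ lowers \eqref{cover} by at least $c\vt$ and raises it by at most $C\vt/\sqrt k$.

\medskip
{\it Moments.} Write $\tau=\tau_a=a+R-M(\tau)$, where $M(t)=Z(t)-t$ and $R=Z(\tau)-a\in[0,B]$. Lorden's inequality \cite{Lorden} states that a random walk with positive steps $\xi$ has mean excess at most $\E\xi^2/\E\xi$ over any level. Here it gives $\E R\le\vt$. Wald's identities give $\E\tau=a+\E R$ and $\E M(\tau)^2=\vt\,\E\tau$. The Burkholder--Rosenthal inequality \cite{Burk} bounds $\E M(\tau)^4$ by a constant times the expectation of $\langle M\rangle_\tau^2$ plus the sum of the fourth powers of the jumps up to $\tau$. Thus $\E M(\tau)^4\le C(\vt^2\E\tau^2+B^2\vt\,\E\tau)$. Consequently,
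\begin{equation}\label{mom}
\E(\tau-a)^2\le C\vt k,\qquad\E(\tau-a)^4\le C\vt k^2,\qquad\operatorname{Var}\tau\ge\big(\sqrt{\vt a}-\sqrt{\vt B}\big)^2\ge c\vt a.
\end{equation}

{\it The loss.} The derivative of $F_k(\rho x)-F_k(x)$ is $g_k(x)\big(e^{-(\rho-1)(x-\lambda)}-1\big)$, and $g_k(x)\ge c/\sqrt k$ for $|x-\lambda|\le\sqrt k$. With $Q=(\tau-\lambda)/\sqrt k$, this implies
\[
F_k(\rho\tau)-F_k(\tau)\le1-\de_k(\rho)-c\min\{1,Q^2\}.
\]
We have $\E Q^2\ge c\vt$. For $a\ge k/2$ this follows from \eqref{mom}, and for $a<k/2$ it follows from $\lambda-\E\tau\ge ck$. Also by \eqref{mom},
\[
\E Q^4\le C\big(\vt+(\E Q)^4\big)\le C\big(\E Q^2+(\E Q^2)^2\big).
\]
The Cauchy--Schwarz inequality now gives $\E\min\{1,Q^2\}\ge(\E Q^2)^2/\E(Q^2+Q^4)\ge c\vt$. Hence
\begin{equation}\label{loss}
\E[F_k(\rho\tau)-F_k(\tau)]\le1-\de_k(\rho)-c\vt.
\end{equation}

{\it The gain.} Let $\tau'=\inf\{t:Z(\tau+t)-Z(\tau)>B\}$. Then $\tau_b\le\tau+\tau'$, and $\tau'$ is independent of $\tau$. As above, $\E\tau'\le B+\vt$ and $\E(\tau'-B)^2\le C\vt B$. Put
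\[
\zeta=\tau+\tau'-\rho\tau=(\tau'-B)-(\rho-1)(\tau-a),
\]
so that $\E\zeta^2\le C\vt\sqrt k$. Since $g_k\le C/\sqrt k$, $|g_k'|\le C/k$ and $\E\tau\ge a$, we have
\[
\E[g_k(\rho\tau)(\tau'-B)]\le\frac{C\vt}{\sqrt k},\qquad-\E[g_k(\rho\tau)(\tau-a)]\le\frac Ck\,\E(\tau-a)^2\le C\vt.
\]
Taylor's formula therefore gives
\[
\E[F_k(\tau_b)-F_k(\rho\tau)]\le\E[g_k(\rho\tau)\zeta]+\frac Ck\,\E\zeta^2\le\frac{C\vt}{\sqrt k}.
\]
Adding this to \eqref{loss} shows that \eqref{cover} is less than $1-\de_k(\rho)$ for large $k$, a contradiction.
\end{proof}

To finish the proof of Theorem \ref{t1}, choose $k_0\ge3$ so that Lemma \ref{l8} holds for $k\ge k_0$. Lemma \ref{l2} settles $k\le2$. For $k\ge3$, Lemmas \ref{l3}, \ref{l7} and \ref{l8} show that no violation exists. By Lemma \ref{l1}, the theorem then holds whenever $\de_k(\rho)\le\beta_k$. If $\de_k(\rho)>\beta_k$, enlarge $\rho$ until $\de_k(\rho)=\beta_k$.

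\section{Proof of Theorem \ref{t2}}

Sufficiency was shown in Section 1. For necessity, write $\de_k^*(\rho)=\min\{\de_k(\rho),\beta_k\}$. We shall prove that an error probability of at most $\de$ forces $\de\ge\de_k^*(\rho)$, even when $X$ is known to be a Bernoulli variable.

Let $P_0$ and $P_1$ be the substochastic transition matrices of the register on the inputs $0$ and $1$. Let $\bs$ be the number of ones that it reads. Then
\[
\Pr\{\bn=n,\ \bl=\ell,\ \bs=s\}=c(n,\ell,s)\,\mu^s(1-\mu)^{n-s},
\]
where the coefficients are nonnegative and do not depend on $\mu$. Put $p=k!$.

\begin{lemma}\label{l9}
We have $\sum_nc(n,\ell,0)<\infty$. For $s\ge1$ and each residue $r$ modulo $p$, there is a number $\pi(\ell,r,s)\ge0$ such that
\[
c(n,\ell,s)=\big(p\,\pi(\ell,r,s)+o(1)\big)\frac{n^{s-1}}{(s-1)!}\qquad\text{as }n\to\infty\text{ with }n\equiv r.
\]
\end{lemma}

\begin{proof}
Splitting the input at its $s$ ones shows that $\sum_nc(n,\ell,s)z^n$ is a rational function whose denominator is a power of $\det(I-zP_0)$. By the Perron--Frobenius theorem, each eigenvalue of $P_0$ either has modulus less than $1$ or is a $p$-th root of unity. On each residue class, $c(n,\ell,s)$ is therefore a polynomial in $n$ plus an exponentially small term. Since $\sum_nc(n,\ell,s)\mu^s(1-\mu)^{n-s}\le1$ for all $\mu$, the polynomial has degree less than $s$. In particular, it vanishes if $s=0$.
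\end{proof}

Fix an integer $s_0\ge1$ and define
\[
f_{\ell,r}=\sum_{s=1}^{s_0}\pi(\ell,r,s)\,g_s,\qquad m_{\ell,r}=\sup_{a>0}\int_a^{\rho a}f_{\ell,r}(t)\,dt.
\]

\begin{lemma}\label{l10}
$\sum_{\ell,r}m_{\ell,r}\le1-\de_k^*(\rho)$.
\end{lemma}

\begin{proof}
By Lemma \ref{l9} and convergence of Riemann sums, for every compact interval $K\subset(0,\infty)$,
\[
\Pr\{\mu\bn\in K,\ \bl=\ell,\ \bn\equiv r,\ 1\le\bs\le s_0\}\to\int_Kf_{\ell,r}\qquad\text{as }\mu\to0.
\]
Observed once every $p$ samples, the register is a Markov chain with $k$ states and with absorbing states $(\ell,r)$. It is absorbed after $\lceil\bn/p\rceil$ steps. Perform these steps at the times of an independent Poisson process of rate $1/(p\mu)$. Because $\mu\E[\bn]$ is bounded, the resulting absorption time $T$ satisfies $T-\mu\bn\to0$ in probability.

For any positive numbers $a_{\ell,r}$, Theorem \ref{t1} gives
\[
\sum_{\ell,r}\Pr\{a_{\ell,r}\le T\le\rho a_{\ell,r},\ \bl=\ell,\ \bn\equiv r\}\le1-\de_k^*(\rho).
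\]
The lemma follows by letting $\mu\to0$ and exhausting each $(a_{\ell,r},\rho a_{\ell,r})$ by compact intervals.
\end{proof}

We now average the coverage probability over $\mu$. By Wald's identity, $\E[\bs]=\mu\E[\bn]\le C$ for some constant $C$. Thus $\Pr\{\bs>s_0\}\le C/s_0$ and $\Pr\{\bn>M\}\le C/(\mu M)$. Integrating against $d\mu/\mu$ over $(1/M,1)$, we obtain
\[
\Big(1-\de-\frac C{s_0}\Big)\ln M\le C+\sum_{n\le M}\sum_\ell\ \sup_{a>0}\int_{[a,\rho a]\cap(0,1)}\sum_{s=0}^{s_0}c(n,\ell,s)\,\mu^{s-1}(1-\mu)^{n-s}\,d\mu.
\]
The supremum accounts for every choice of interval, randomized or not.

The terms with $s=0$ contribute at most $\ln\rho\sum_{n,\ell}c(n,\ell,0)$, which is finite. In the other terms, substitute $t=n\mu$. The functions $t^{s-1}(1-t/n)_+^{n-s}$ converge to $t^{s-1}e^{-t}$ in $L^1(0,\infty)$. By Lemma \ref{l9}, a pair $(n,\ell)$ with $n\equiv r$ therefore contributes at most $(p\,m_{\ell,r}+o(1))/n$.

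Divide by $\ln M$ and let $M\to\infty$. With Lemma \ref{l10}, this gives $1-\de-C/s_0\le1-\de_k^*(\rho)$. As $s_0$ is arbitrary, $\de\ge\de_k^*(\rho)$. Since $\de<\beta_k$, we conclude that $\de\ge\de_k(\rho)$.

\section{Proof of Theorem \ref{t3}}

We begin with the construction.

\begin{lemma}\label{l11}
Let $1\le j\le k$ and $r=\lfloor k/j\rfloor$. There are $k$-state schemes of order $j$, with monotone intervals of ratio $\rho$, whose error probabilities tend to $\de_r(\rho^j)$.
\end{lemma}

\begin{proof}
Use $r$ successive stages, each with states $0,\dots,j-1$, and fix $\eta\in(0,1)$. From state $0$, advance with probability $\eta X_i$. From any other state, advance with probability $X_i$. A failure to advance leads to state $0$ of the same stage. An advance from state $j-1$ completes the stage.

Each sample read in a state $0$ begins an independent attempt that succeeds with probability $\eta\mu^j$. The number of such samples is thus a sum of $r$ independent geometric variables with this parameter. The expected number of other samples is at most $rj/\mu^j$. Hence $\eta\mu^j\bn$ converges in law to $G_r$ as $\eta\to0$, uniformly over the distribution of $X$. It remains to take $\lo=\big(\lambda_r(\rho^j)/(\eta\bn)\big)^{1/j}$.
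\end{proof}

For the lower bound, let $X$ be a Bernoulli variable and consider any almost surely stopping $k$-state scheme. Discard the states that it cannot reach, and put $P=(1-\mu)P_0+\mu P_1$. Then $\det(I-P)$ is a polynomial in $\mu$ of degree at most $k$ that does not vanish on $(0,1)$. All asymptotic statements below refer to $\mu\to0$.

Let $A$ be a set of states and let $x\in A$. Starting from $x$, the expected number of visits to $x$ before the register stops or leaves $A$ is
\[
\frac{\det(I-P_{A\setminus\{x\}})}{\det(I-P_A)},
\]
by Cramer's rule. This rational function is at least $1$, so it has exact order $\mu^{-j}$ for some integer $j\ge0$.

Beginning with the full set of states, repeatedly delete a state whose exponent $j$ is largest. Let $j(x)$ be the exponent of $x$ when it is deleted. These exponents are nonincreasing in the order of deletion. The corresponding ratios multiply to $1/\det(I-P)$, so $\sum_xj(x)\le k$. Put $A_j=\{x:j(x)=j\}$ and $A_{\le j}=\{x:j(x)\le j\}$. Then
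\begin{equation}\label{count}
|A_j|\le\lfloor k/j\rfloor\qquad\text{for }j\ge1.
\end{equation}
By the choice of the deleted states, the expected time to stop or leave $A_{\le j}$ is $O(\mu^{-j})$ from any starting state. Let $J$ be the largest value of $j(x)$ over the visited states.

\begin{lemma}\label{l12}
Let $1\le j\le k$. The defective law of $\mu^j\bn$ on the event $\{J=j,\ \bl=\ell\}$ converges weakly to a finite measure $\kappa_{j,\ell}$ on $(0,\infty)$. This measure is zero if the scheme has order less than $j$. For all $a>0$ and $R>1$,
\[
\kappa_{j,\ell}\big((a,Ra)\big)\le\big(1-\de^*_{\lfloor k/j\rfloor}(R)\big)\,|\kappa_{j,\ell}|.
\]
\end{lemma}

\begin{proof}
We have $\E[\bn;\,J\le j]=O(\mu^{-j})$. On $\{J=j\}$, let $x\in A_j$ be the visited state that was deleted first. The register never leaves the set from which $x$ was deleted. After $x$ is reached, the number of visits to it before stopping or leaving that set is geometric, with mean of order $\mu^{-j}$. Summing over $x$ gives $\Pr\{J=j,\ \mu^j\bn\le\eta\}\le C\eta$. So the laws are tight in $(0,\infty)$.

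For fixed $s\ge0$, the quantity $\E[(1+s\mu^j)^{-\bn};\,J=j,\ \bl=\ell]$ is a bounded rational function of $\mu$, and so it has a limit. Hence the Laplace transforms converge, and the laws converge weakly. If the scheme has order less than $j$, then $\mu^j\bn\to0$ in probability and the limit is zero.

For the inequality, kill the register when it leaves $A_{\le j}$, and cut its lifetime into pieces at the visits to $A_j$. At each step, the expected remaining length of the current piece is $O(\mu^{1-j})$. Thus the initial piece has mean $O(\mu^{1-j})$. For the same reason, a piece that starts at $x\in A_j$ and has mean $h(x)$ has second moment $O(\mu^{1-j})\,h(x)$.

Drop the initial piece, and replace the length of each other piece by an independent exponential time with the same mean $h(x)$. This produces a continuous-time Markov chain on $A_j$, with absorption time $T$. The successive changes of length are martingale differences, so their sum has second moment $O(\mu^{1-j})\,O(\mu^{-j})$. It follows that $\mu^j(T-\bn)\to0$ in probability on $\{J=j\}$. The event $\{J=j,\ \bl=\ell\}$ says that $A_j$ is reached and that the new chain is absorbed at $\ell$. Theorem \ref{t1} and \eqref{count} now give the inequality.
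\end{proof}

Suppose that the scheme has a monotone interval with error probability $\de$. Fix $\rho'>\rho$, $\eta>0$ and an integer $M$. Put $\mu_i=\mu_0(\rho')^{-i}$, where $\mu_0$ is small. Condition on the auxiliary random element; the bounds below do not depend on its value.

For a given label $\ell$, let $n_i\le\infty$ be the least sample number at which the lower limit is at most $\mu_i$. By monotonicity, the interval can cover $\mu_i$ only if $n_i\le\bn<n_{i+1}$.

Fix $j\ge1$, and put $H(y)=\kappa_{j,\ell}((0,e^y])$ and $y_i=\ln(n_i\mu_i^j)$. Weak convergence implies convergence in the L\'evy metric. So if $\mu_0$ is small enough and the mean is $\mu_i$, the probability of coverage with $J=j$ and $\bl=\ell$ is at most
\[
H(y_{i+1}+j\ln\rho'+\eta)-H(y_i-2\eta)+2\eta.
\]
Sum over $i=1,\dots,M$, and pair the terms that contain the same $y_i$. By Lemma \ref{l12}, the sum is at most
\[
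1+M\Big(1-\de^*_{\lfloor k/j\rfloor}\big((\rho')^je^{4\eta}\big)\Big)|\kappa_{j,\ell}|+2\eta M.
\]
The event $\{J=0\}$ contributes $O(\sqrt M)$ to the corresponding sum. Indeed, $\Pr\{J=0,\ \bn>\sqrt M\}=O(M^{-1/2})$, and each pair $(n,\ell)$ covers at most one of the $\mu_i$.

Now add these bounds over $j$ and $\ell$, and divide by $M$. Let $M\to\infty$, $\eta\to0$ and $\rho'\downarrow\rho$. The result is
\[
1-\de\le\sum_{j,\ell}\Big(1-\de^*_{\lfloor k/j\rfloor}(\rho^j)\Big)|\kappa_{j,\ell}|.
\]
The masses $|\kappa_{j,\ell}|$ sum to at most $1$, and for a scheme of order $d$ they vanish when $j>d$. Since $\beta_k$ is nondecreasing in $k$,
\[
\de\ge\min\{\de_{k,d}(\rho),\ \beta_{\lfloor k/d\rfloor}\}=\de_{k,d}(\rho).
\]
For $d=k$, this argument uses no assumption on the order. Lemma \ref{l11} supplies the matching upper bound.

It remains to evaluate $\de_{k,k}$. The variable $(G_r)^r$ has density $\exp(-x^{1/r})/r!$. This function is completely monotone, and hence it is a mixture of exponential densities. By \eqref{dk}, $\de_r(\rho^j)\ge\de_1(\rho^{jr})\ge\de_1(\rho^k)$ whenever $jr\le k$. Therefore $\de_{k,k}(\rho)=\de_1(\rho^k)$, and Theorem \ref{t3} is proved.

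\end{document}
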